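# A Separate Node Can Reduce the Exact-Repair Capacity of Clustered Storage Even When the Cluster Size Divides $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a distributed storage system (DSS) with $L$ clusters of $R$ nodes, in which any $k$ nodes recover the file. Wang, Wang, Luo and Shum proved that under functional repair, adding one separate node leaves the capacity unchanged if $R\mid k$. We show that this fails under exact repair. We assume $R\ge3$, $k=qR$ with $2\le q<L$, and $d=LR-1$ helpers. The node storage lies between $\gamma_C+\gamma_I/2$ and $\gamma_C+\gamma_I$, where $\gamma_I$ and $\gamma_C$ are the total intra-cluster and cross-cluster repair bandwidths. In this range we determine exactly when each of the two systems attains a common upper bound. The two thresholds always differ, so the separate node strictly reduces the capacity on an open set of parameters, even when nonlinear codes are allowed. If $q\ge54R^2$, $L\ge q+43R$ and the cluster system attains the bound, we determine the loss exactly. It reaches $(R-1)/2$ times the size of a cross-cluster repair message. The lower bounds use a rank criterion for attaching a separate node to a linear code without changing the stored data.

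## I. Introduction

Regenerating codes balance the storage of a node against the bandwidth needed to repair it [1]. In a data center the nodes are grouped into clusters, and a helper in the cluster of the failed node can send more data than a helper elsewhere. The functional-repair capacity of this model was found in [2]. In [3], Wang, Wang, Luo and Shum studied DSSs with clusters and separate nodes (CSN-DSSs), where a separate node has only cross-cluster links. They proved that adding one separate node, with $k$ and the number $d$ of helpers fixed, preserves the capacity whenever the cluster size $R$ divides $k$ [3, Theorem 4]. Several separate nodes were treated in [4].

These results allow the content of a node to change when it is repaired. Under exact repair the lost content must be restored, and the capacity can be smaller [5]. Exact-repair codes for the extreme points of the cluster model were given in [6], and a small example with a separate node was discussed in [3]. It is natural to ask whether the separate node is still free of cost under exact repair when $R\mid k$.

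The results on homogeneous systems suggest that it should be. In [7], randomly chosen nodes were appended to certain optimal codes with $k=d$ without loss. The tradeoff of cascade codes [8] does not depend on the number of nodes. Tian recently proved that this tradeoff is optimal among all codes when $k=d$ [9], and among linear codes for all parameters [10].

We show that the answer is nevertheless negative. For $R\ge3$, $k=qR$ with $2\le q<L$, and $d=LR-1$, there is always an open set of storage and bandwidth parameters on which the separate node lowers the exact-repair capacity. At these parameters, every optimal code for the cluster system must replicate data between clusters. Some sets of $k-1$ nodes then miss more of the file than a separate node can supply.

We build on the outer bound of Mohajer and Tandon [11], Duursma's ordered repair argument [12], repair by transfer [13] and layered codes [14]. The new ingredients are an analysis of equality and near equality in the outer bound, and the construction of the separate node.

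Section II introduces the model. In Section III we bound the entropies of node sets in the cluster system (Theorems 1 and 2). Section IV gives the code constructions, including the criterion for attaching a separate node (Theorem 3). Section V compares the two systems in the storage range (1) below. Theorem 4 gives the two thresholds, and Theorem 5 gives the exact loss in large systems.

## II. Preliminaries

### A. The cluster DSS and CSN-DSS models

The **cluster DSS** has $n=LR$ nodes, arranged in $L$ clusters of size $R$. Each node stores $\alpha$ symbols, and any $k$ nodes recover the file. A failed node downloads $\beta_I$ symbols from each of the other $R-1$ nodes of its cluster, and $\beta_C$ symbols from each of $n-R$ nodes outside it. Thus $d=n-1$. We assume $\beta_I\ge\beta_C>0$ and write
$$\beta=\beta_C,\qquad \gamma_I=(R-1)\beta_I,\qquad \gamma_C=(n-R)\beta .$$

The **CSN-DSS** has one additional separate node and, as in [3, Theorem 4], the same $k,d,\alpha,\beta_I,\beta_C$. A cluster node must be repairable from the rest of its cluster and any $n-R$ outside nodes. The separate node must be repairable from any $n-1$ cluster nodes, each sending $\beta$ symbols.

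### B. Problem formulation

All repairs are exact. Codes may be nonlinear, and a repair message may depend on the helper set. A file size $\mathcal M$ is achievable if, for some scale $c>0$, a uniform file of $c\mathcal M$ bits can be stored with budgets of $c\alpha$, $c\beta_I$ and $c\beta$ bits. The **exact-repair capacity** is the supremum of the achievable sizes. We denote it by $\mathbb C_0$ for the cluster DSS and by $\mathbb C_1$ for the CSN-DSS. Deleting the separate node shows that $\mathbb C_1\le\mathbb C_0$.

Except in Theorem 3 and Remark 1, we assume throughout that
$$R\ge3,\qquad k=qR,\qquad 2\le q<L,\qquad \gamma_C+\tfrac12\gamma_I\le\alpha\le\gamma_C+\gamma_I. \tag{1}$$
The condition on $\alpha$ holds exactly when
$$\alpha=(n-R)\beta+(R-1)\mu+\tbinom{R-1}{2}\lambda,\qquad \beta_I=\mu+(R-2)\lambda \tag{2}$$
for some $\mu,\lambda\ge0$. These numbers are unique, and $\binom{R-1}{2}\lambda=\gamma_I+\gamma_C-\alpha$.

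### C. Terminologies and definitions

All node sets below consist of cluster nodes. A **transversal** is a set with at most one node in each cluster. If $A$ has $s_j$ nodes in cluster $j$, put
$$\Phi(A)=|A|\alpha-\binom{|A|}{2}\beta-\sum_{j=1}^L g(s_j),\qquad g(s)=\lambda\binom s3-(\beta-\mu)\binom s2. \tag{3}$$
Let $\beta_{xy}=\beta_I$ if $x$ and $y$ are in the same cluster, and $\beta_{xy}=\beta$ otherwise. If $Q$ is a union of clusters with $N$ nodes, substituting (2) gives
$$3\Phi(Q)=N\alpha+\sum_{\{x,y\}\subseteq Q}\beta_{xy}+2N(n-N)\beta. \tag{4}$$
For $N=k$ we denote $\Phi(Q)$ by $B$, so that
$$B=\frac k3\Big(\alpha+\frac{\gamma_I+(k-R)\beta}{2}+2(n-k)\beta\Big). \tag{5}$$
Deleting one node from a union of $q$ clusters leaves a set with $\Phi=B-(n-k)\beta$.

Let $W_x$ be the content of node $x$. Let $S_x^y$ be its message to $y$ when $y$ is repaired from the other cluster nodes. Sets in subscripts and superscripts denote tuples. Let $f(P)$ be the joint entropy of all messages sent to the nodes of $P$, including those sent from within $P$.

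By an **entropy profile** we mean a polymatroid $H$ on the symbols $W_x,S_x^y$ with the following properties:

- $H(W_x)\le\alpha$ and $H(S_x^y)\le\beta_{xy}$;
- $W_x$ determines $S_x^y$, and the messages sent to $y$ determine $W_y$;
- $H$ is invariant under permutations of the clusters and of the nodes within each cluster.

Here "determines" means that the conditional entropy is zero. We use only Shannon-type inequalities, which hold for every polymatroid.

**Lemma 1.** *For $E\in\{0,1\}$ there is an entropy profile with $H(W_A)=\mathbb C_E$ whenever $|A|=k$. For $E=1$ it can be chosen so that also*
$$\mathbb C_1\le H(W_A)+(n-k)\beta\qquad\text{whenever }|A|=k-1. \tag{6}$$

*Proof.* Take a code for the CSN-DSS and a set $A$ of $k-1$ cluster nodes. Repair the separate node from $n-1$ helpers that include $A$. Then $W_A$ and the $n-k$ remaining messages determine $k$ nodes, and hence the file. This gives (6) with the file size in place of $\mathbb C_1$.

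For either system, take codes whose file sizes tend to the capacity. Their entropy vectors, divided by the scales, are bounded and so have a limit point. All the stated constraints are linear, closed and symmetric. Averaging the limit point over the permutations gives the required profile. ∎

## III. Entropy Bounds for the Cluster DSS Model

Fix an entropy profile. Let $Q$ be a union of $m$ clusters, where $1\le m<L$, and let $N=mR$. Choose $l\notin Q$ and define
$$\Delta=3\big(\Phi(Q)-H(W_Q)\big),\qquad \omega=N\beta-H(S_l^Q),\qquad \sigma=\Delta-(n-N)\omega .$$
By symmetry these numbers depend only on $m$, and $\omega\ge0$.

An **order** $\pi$ is a numbering of the nodes by $[n]=\{1,\dots,n\}$ in which $Q=[N]$. Given an order, put
$$U_j=S_j^{Q\cap[j-1]},\qquad F(\pi)=\sum_{j=1}^nH(U_j).$$
The next lemma is the argument of [11] (see also [12]), written for unequal bandwidths and with its slack retained.

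**Lemma 2.** *Every order satisfies*
$$H(W_Q)\le H(U_1,\dots,U_n)\le F(\pi)\le H(W_Q)+\sigma. \tag{7}$$
*In particular $\sigma\ge0$, $H(W_Q)\le\Phi(Q)$, and $\mathbb C_1\le\mathbb C_0\le B$.*

*Proof.* The $U_j$ allow nodes $1,\dots,N$ to be repaired in turn. This gives the first inequality, and the second is subadditivity.

For $i<j\le N$ let $\tau_{ij}=H(S_j^i\mid W_{[j-1]})$. Since $W_j$ determines $U_j$, for $j\le N$ we have
$$H(U_j)\le I(W_j;W_{[j-1]})+H(U_j\mid W_{[j-1]})\le\alpha-H(W_j\mid W_{[j-1]})+\sum_{i<j}\tau_{ij}. \tag{8}$$
For $i\le N$ let $Y=(S_j^i)_{j>i}$. Together with $W_{[i-1]}$ it determines $W_i$, so
$$H(Y\mid W_{[i-1]})=H(W_i\mid W_{[i-1]})+H(Y\mid W_{[i]}).$$
Expand the last term by the chain rule, and strengthen the conditioning of $S_j^i$ to $W_{[j-1]}$. This gives
$$H(W_i\mid W_{[i-1]})+\sum_{j=i+1}^N\tau_{ij}\le\sum_{j=i+1}^n\beta_{ij}. \tag{9}$$
Sum (8) over $j\le N$ and (9) over $i\le N$, and add $H(U_j)=N\beta-\omega$ for each $j>N$. By (4),
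$$F(\pi)\le3\Phi(Q)-2H(W_Q)-(n-N)\omega=H(W_Q)+\sigma .$$
Hence $\sigma\ge0$ and $\Delta\ge0$. The bound on $\mathbb C_0$ follows from Lemma 1 with $m=q$. ∎

We record three tools. First, let $P=[p]$ with $p\le N$, and let $V_j=S_j^{P\cap[j-1]}$. The $V_j$ determine $W_P$, and hence all messages sent to $P$. Moreover $H(U_1,\dots,U_n)\le H(V_1,\dots,V_n)+\sum_jH(U_j\mid V_j)$. So (7) gives
$$f(P)=H(V_1,\dots,V_n)\ge\sum_{j=1}^nH(V_j)-\sigma. \tag{10}$$

Second, suppose that $P$ meets at most $m$ clusters and avoids the cluster of $l$. Then
$$H(S_l^P)\ge\begin{cases}|P|\beta-\omega&\text{always},\\ |P|\beta-\omega/R&\text{if $P$ is a transversal},\\ \beta-\omega/N&\text{if }|P|=1.\end{cases} \tag{11}$$
For the first line, enlarge $P$ to $m$ complete clusters avoiding $l$. For the second, split the union of the clusters meeting $P$ into $R$ symmetric copies of $P$ and use subadditivity. For the third, split $Q$ into single nodes.

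Third, let $b\notin P$. The pair $(S_b^P,S_P^b)$ is determined by the messages sent to $P$, and also by the messages sent to $b$. Therefore
$$H(S_b^P,S_P^b)\le f(P)+f(\{b\})-f(P\cup\{b\}). \tag{12}$$

For a set $D$ avoiding the cluster of $x$, let $\eta(D)=H(S_D^x\mid W_x)$. This is the amount of data that $x$ receives from $D$ but does not store. For a transversal of size $p\le L-1$ we write $\eta_p$. By submodularity and symmetry, $\eta_p$ is concave in $p$, and $\eta_0=0$. We also put
$$\delta=\sum_{l\ne x}H(S_l^x)-f(\{x\})\ge0 .$$

**Lemma 3.** *For $2\le t\le m$,*
$$\sum_{p=1}^{t-1}\eta_p+t\delta\le\sigma+L\omega+\frac{t(\sigma+t\omega)}{m-t+1}.$$

*Proof.* By (7), changing the order changes $F$ by at most $\sigma$. Exchanging two blocks of nodes then shows that a helper's intra-cluster and cross-cluster messages are nearly independent. We combine this with (12) along a transversal. The details are in Appendix A. ∎

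The two consequences of Lemma 3 concern sets that are not unions of clusters.

**Theorem 1.** *If an entropy profile has $H(W_Q)=B$ for a union $Q$ of $q$ clusters, then $H(W_A)\le\Phi(A)$ for every node set $A$.*

*Proof.* Here $\sigma=\omega=0$, so by Lemma 3 each cross-cluster message is stored by its receiver. Equality in (8) and (9) then fixes the entropies inside a cluster. The details are in Appendix B. ∎

In large systems, the bound holds for the relevant sets of $k-1$ nodes without any optimality assumption.

**Theorem 2.** *Suppose that $q\ge54R^2$ and $L\ge q+43R$. Let $A$ consist of $q-1$ complete clusters and one node from each of $R-1$ other clusters. Then every entropy profile has $H(W_A)\le\Phi(A)$.*

*Proof.* Apply Lemma 3 to the $q-1$ complete clusters. Their entropy falls short of $\Phi$ by $\Delta/3$, and the remaining $R-1$ nodes can regain at most this amount. The details are in Appendix C. ∎

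## IV. Code Constructions for CSN-DSSs with One Separate Node

For linear codes with enough storage, the condition behind (6) is the only obstacle to adding a separate node. Appending a random node to an existing code goes back to [7]. The node used here is different: it stores random hashes of the old nodes, tied together by parity checks.

**Theorem 3.** *Let $R$ and $k<n$ be arbitrary. Consider a linear exact-repair code for the cluster DSS with $d=n-1$, file size $\mathcal M$, integer parameters and $\alpha\ge(n-1)\beta$. After extending scalars to a sufficiently large finite field, a separate node can be added without changing the old nodes if and only if every $k-1$ nodes have rank at least $\mathcal M-(n-k)\beta$.*

*Proof.* Necessity was shown in the proof of Lemma 1. For sufficiency, regard the code as a subspace of $(\mathbb F^\alpha)^n$. Any $k$ nodes determine the others, so the dual code projects onto the full coordinate space of any $n-k$ nodes.

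**Encoding procedure.** Choose $\beta$ independent uniform dual codewords $c^{(1)},\dots,c^{(\beta)}$, and put
$$Z_x=\big(c_x^{(i)}\cdot W_x\big)_{i=1}^{\beta}.$$
Then $\sum_xZ_x=0$. The separate node stores $Z_1,\dots,Z_{n-1}$, which takes $(n-1)\beta\le\alpha$ symbols and determines $Z_n$.

**Repair procedure.** The separate node is recovered from any $n-1$ of the $Z_x$. Repairs that do not involve it are unchanged.

Suppose that it replaces a cross-cluster helper $y$ in the repair of $x$. The other helpers send their usual messages. These determine $W_x$ up to a fixed subspace of $\mathbb F^\alpha$ of dimension at most $\beta$. The separate node sends $Z_x$, which consists of $\beta$ independent uniform functionals of $W_x$. They are jointly injective on that subspace with probability tending to one as $|\mathbb F|\to\infty$.

**Reconstruction.** Let $|A|=k-1$, and let $V$ be the space of files that vanish on $A$. By assumption $\dim V\le(n-k)\beta$. Choose a set $J$ of $n-k$ cluster nodes outside $A$. Each $W_x$ with $x\in J$ is injective on $V$, because $A\cup\{x\}$ recovers the file. The $(n-k)\beta$ components of $Z_J$ therefore restrict to independent uniform functionals on $V$. With probability tending to one they are jointly injective on $V$, and then $A$ and the separate node recover the file.

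There are finitely many conditions, so over a large field some choice satisfies all of them. ∎

**Remark 1.** The rank condition holds for any set of $k-1$ nodes containing exactly $R-1$ nodes of some cluster, since the missing node can be repaired with $(n-k)\beta$ further symbols. If $R=2$ and $k$ is even, every set of $k-1$ nodes has this form. In that case every linear code with $d=n-1$ and $\alpha\ge(n-1)\beta$ accepts a separate node.

We now return to the assumptions (1).

**Proposition 1.** *Let $\Phi_h=\min_{|A|=h}\Phi(A)$. Then $\mathbb C_0\ge\Phi_k$. If $\beta-\mu\le(R-2)\lambda/2$, then*
$$\mathbb C_1\ge\min\{\Phi_k,\ \Phi_{k-1}+(n-k)\beta\}.$$

*Proof.* First let $\beta,\mu,\lambda$ be integers. We use the pair and triple layers of [13], [14], with independent symbols in different layers.

- Each pair of nodes in different clusters stores $\beta$ common symbols.
- Each pair of nodes in the same cluster stores $\mu$ common symbols.
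- Each triple of nodes in the same cluster stores $\lambda$ words $(a,b,a+b)$, one coordinate per node.

A helper sends its symbols from the layers containing the failed node. The storage and bandwidths are those in (2). Each layer contained in $A$ contributes one dependency per word, so the rank of $A$ is $\Phi(A)$.

Generate the layer inputs by a random linear map of a file of $\mathcal M$ symbols. Over a large field, some such map gives every $A$ the rank $\min\{\mathcal M,\Phi(A)\}$. This proves the first claim. By (2), the hypothesis of the second claim is equivalent to $\alpha\ge(n-1)\beta$, so that claim follows from Theorem 3.

For real parameters, use $(\lfloor c\beta\rfloor-R,\lfloor c\mu\rfloor,\lfloor c\lambda\rfloor)$ and let $c\to\infty$. This preserves the hypothesis and changes $c\Phi$ by a bounded amount. ∎

## V. Comparison of the Systems with and without a Separate Node

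For $h\in\{k-1,k\}$, let $\mathcal S_h$ be the set of integer distributions $R\ge s_1\ge\dots\ge s_L\ge0$ with sum $h$. Let $\mathbf s^*\in\mathcal S_h$ fill the clusters one after another, as in the horizontal selection of [2], [3]. Define
$$\theta_h=\min_{\mathbf s\in\mathcal S_h\setminus\{\mathbf s^*\}}\ \frac{\sum_j\Big[\binom{s_j^*}{3}-\binom{s_j}{3}\Big]}{\sum_j\Big[\binom{s_j^*}{2}-\binom{s_j}{2}\Big]}.$$
Since $\mathbf s^*$ majorizes every other distribution, the denominators are positive and the numerators are nonnegative. Thus $\beta-\mu\le\theta_h\lambda$ exactly when $\mathbf s^*$ maximizes $\sum_jg(s_j)$ over $\mathcal S_h$. By (3),
$$\begin{aligned}\Phi_k\ge B&\iff\beta-\mu\le\theta_k\lambda,\\ \Phi_{k-1}+(n-k)\beta\ge B&\iff\beta-\mu\le\theta_{k-1}\lambda.\end{aligned} \tag{13}$$
We write $z^+=\max\{z,0\}$.

**Lemma 4.** *We have $0\le\theta_{k-1}<\theta_k\le(R-2)/2$. If $g(R)\ge0$, then*
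$$\Phi_k=B,\qquad \Phi_{k-1}+(n-k)\beta\ge B-(-g(R-1))^+. \tag{14}$$
*If $L\ge q+R-1$, then $\theta_k=(R-2)/3$ and $\theta_{k-1}=(R-3)/3$.*

*Proof.* The distribution $(R,\dots,R,R-1,1,0,\dots,0)$ gives $\theta_k\le(R-2)/2$.

To compare the thresholds, evaluate $g$ with $\lambda=1$ and $\beta-\mu=\theta_k$. Choose $\mathbf s\ne\mathbf s^*$ in $\mathcal S_k$ with $\sum_jg(s_j)=qg(R)$. If $\theta_k=(R-2)/2$, choose the distribution just displayed. The increments of $g$ are
$$g(s)-g(s-1)=(s-1)\Big(\frac{s-2}{2}-\theta_k\Big).$$
Some entry with $1\le s_j<R$ has a strictly smaller increment than $R$ has. Indeed, any such entry works if $\theta_k<(R-2)/2$, and otherwise $s_j=R-1$ works. Lowering that entry by one gives a distribution of $k-1$ nodes whose sum exceeds $(q-1)g(R)+g(R-1)$. Hence $\theta_k>\theta_{k-1}$.

For general parameters,
$$g(s)^+=\binom s2\Big(\frac{(s-2)\lambda}{3}-\beta+\mu\Big)^+.$$
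This is a product of nonnegative, nondecreasing convex sequences, so it is convex. By majorization, $\sum_jg(s_j)\le\sum_jg(s_j^*)^+$, which gives (14).

Consequently $\mathbf s^*$ is a maximizer for $h=k$ if $g(R)\ge0$. It is a maximizer for $h=k-1$ if $g(R-1)\ge0$, which implies $g(R)\ge0$. When $L\ge q+R-1$ these conditions are also necessary, because the last nonzero entry of $\mathbf s^*$ can be split into ones and $g(1)=0$. This gives the two values. ∎

**Example 1.** Take $(n,k,L,R)=(9,6,3,3)$ and $(\alpha,\beta_I,\beta_C)=(8,2,1)$. The minimum cut of [3] has weights $10,9,7,6,4,3$, each truncated at $\alpha=8$. So both systems have functional-repair capacity $36$.

Here $\mu=0$, $\lambda=2$ and $B=35$. The distributions $(3,3,0)$, $(3,2,1)$ and $(2,2,2)$ have $\Phi=35$, $35$ and $36$. Hence $\mathbb C_0=35$.

The five-node distribution $(3,1,1)$ has $\Phi=31$. If $\mathbb C_1$ were $35$, Theorem 1 and (6) would give $35\le31+3$. Together with Proposition 1, this shows that
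$$34\le\mathbb C_1<35=\mathbb C_0 .$$

**Theorem 4.** *Assume (1) and $d=n-1$. Then $\mathbb C_1\le\mathbb C_0\le B$, and*
$$\mathbb C_0=B\iff\beta_C-\mu\le\theta_k\lambda,\qquad\qquad \mathbb C_1=B\iff\beta_C-\mu\le\theta_{k-1}\lambda .$$
*In particular, the separate node strictly reduces the exact-repair capacity whenever*
$$\theta_{k-1}\lambda<\beta_C-\mu\le\theta_k\lambda. \tag{15}$$
*For every $R\ge3$ and $L>q\ge2$, this region of $(\alpha,\beta_I,\beta_C)$ has nonempty interior.*

*Proof.* The upper bound is Lemma 2. The two "if" statements follow from Proposition 1, (13) and the inequalities $\theta_{k-1}<\theta_k\le(R-2)/2$.

If $\mathbb C_0=B$, apply Theorem 1 to the profile of Lemma 1. It gives $B=H(W_A)\le\Phi(A)$ whenever $|A|=k$. If $\mathbb C_1=B$, Theorem 1 and (6) give $B\le\Phi(A)+(n-k)\beta$ whenever $|A|=k-1$. Now (13) gives the two "only if" statements.

Finally, choose $\mu,\lambda>0$ and $\beta_C$ so that both inequalities in (15) are strict. This is possible by Lemma 4. Then $0<\beta_C<\mu+(R-2)\lambda=\beta_I$. Since (2) is an invertible linear change of variables, these choices form an open set. ∎

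**Theorem 5.** *Assume (1), $d=n-1$, $q\ge54R^2$ and $L\ge q+43R$. If $\beta_C-\mu\le(R-2)\lambda/3$, then*
$$\mathbb C_0=B,\qquad \mathbb C_1=B-\binom{R-1}{2}\Big(\beta_C-\mu-\frac{(R-3)\lambda}{3}\Big)^+ .$$
*Linear codes approach both capacities.*

*Proof.* The hypothesis says that $g(R)\ge0$, and the stated loss is $(-g(R-1))^+$. The lower bounds follow from Proposition 1 and (14). Lemma 2 gives $\mathbb C_1\le\mathbb C_0\le B$. For the set $A$ of Theorem 2, (6) and (3) give
$$\mathbb C_1\le\Phi(A)+(n-k)\beta=B+g(R-1).$$
The upper and lower bounds agree. ∎

**Example 2.** In Theorem 5, take $\beta_I=3\beta_C$ and $\alpha=\gamma_C+\gamma_I/2$. Then $\mu=0$ and $\lambda=3\beta_C/(R-2)$, so
$$\mathbb C_0-\mathbb C_1=\frac{R-1}{2}\,\beta_C .$$
Under functional repair the difference is zero by [3, Theorem 4].

**Remark 2.** The upper bounds use the separate node only through (6). They remain valid if it has unlimited storage and never serves as a helper. The loss comes from requiring it to take part in file reconstruction while being repaired over cross-cluster links.

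## VI. Conclusions

The condition $R\mid k$ makes a separate node free under functional repair, but not under exact repair. For $d=n-1$ and the parameters in (1), we found the exact thresholds at which the two systems attain the bound $B$, and showed that they always differ. For large systems in which the cluster DSS attains $B$, we found the exact loss. We have not determined the size of the loss in small systems such as Example 1, and the constants in Theorem 5 are not optimized. The cases $k=R$ and $d<n-1$ are not settled here.

## Appendix A. Proof of Lemma 3

**Step 1: exchanging two blocks.** Let $l,l'$ be distinct nodes of one cluster, and let $T'$ be a transversal of $t-1$ nodes outside that cluster. By symmetry,
$$\kappa=(t-1)\beta-H(S_l^{T'}\mid S_l^{l'})$$
does not depend on these choices.

Choose $T'\subseteq Q$, and let $Q_1$ be the union of the $m-t+1$ clusters of $Q$ that avoid $T'$. Let $\pi$ list $Q_1$, then $T'$, then the remaining nodes. Let $\pi'$ be obtained by exchanging the first two blocks, keeping their internal orders. Only the nodes of these two blocks contribute to $F(\pi)-F(\pi')$.

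By (11), each node of $T'$ contributes at least $|Q_1|\beta-\omega$. A node $l\in Q_1$ contributes $-H(S_l^{T'}\mid S_l^{P_l})$, where $P_l$ is the set of its predecessors in $Q_1$. This is always at least $-(t-1)\beta$. It is at least $\kappa-(t-1)\beta$ if $l$ has a predecessor in its own cluster, and there are $(m-t+1)(R-1)$ such nodes. Since $F(\pi)-F(\pi')\le\sigma$ by (7), we obtain
$$(m-t+1)(R-1)\kappa\le\sigma+(t-1)\omega. \tag{16}$$

**Step 2: summing along a transversal.** Choose an order in which $T=[t]$ is a transversal, and put $v_p=H(S_{p+1}^{[p]})$. Since $W_{p+1}$ determines $S_{p+1}^{[p]}$, inequality (12) gives, for $0\le p<t$,
$$\eta_p\le H\big(S_{[p]}^{p+1}\mid S_{p+1}^{[p]}\big)\le f([p])+f(\{p+1\})-f([p+1])-v_p .$$
Summing over $p$ yields
$$\sum_{p<t}\eta_p\le\sum_{b\in T}f(\{b\})-f(T)-\sum_{p<t}v_p .$$
By the definition of $\delta$ and by (10),
$$\sum_{b\in T}f(\{b\})\le t(t-1)\beta+\sum_{l\notin T}\sum_{b\in T}H(S_l^b)-t\delta,\qquad f(T)\ge\sum_{p<t}v_p+\sum_{l\notin T}H(S_l^T)-\sigma .$$
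Therefore
$$\sum_{p<t}\eta_p+t\delta\le\sigma+2\sum_{p<t}(p\beta-v_p)+\sum_{l\notin T}\Big[\sum_{b\in T}H(S_l^b)-H(S_l^T)\Big].$$
By (11), the middle term is at most $2t\omega/R\le t\omega$. For each of the $(L-t)R$ nodes whose cluster avoids $T$, the bracket is at most $\omega/R$. For each of the other $t(R-1)$ nodes $l\notin T$, it is at most $\kappa$. The right-hand side is thus at most $\sigma+L\omega+t(R-1)\kappa$, and (16) completes the proof. ∎

## Appendix B. Proof of Theorem 1

Take $m=q$. Then $\Delta=0$, so $\sigma=\omega=0$. By the proof of Lemma 2, all inequalities in (8) and (9) are equalities, for every order. Lemma 3 with $t=2$ gives $\eta_1=0$, that is,
$$H(S_y^x\mid W_x)=0\qquad\text{for $x,y$ in different clusters.} \tag{17}$$

**Part 1: subsets of one cluster.** Choose an order in which $[R]$ is a cluster. For $0\le p\le R-1$ put
$$a_p=H(W_{p+1}\mid W_{[p]}),\qquad u_p=H(S_{p+1}^{[p]}).$$
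For $1\le p\le R-1$, symmetry shows that $\tau_{i,p+1}$ has the same value $\tau_p$ for all $i\le p$. Set $\tau_0=0$ and $\rho_p=\sum_{i=p+1}^{R-1}\tau_i$. By (17), $\tau_{ij}=0$ for $i\le R<j$. The equalities in (8) and (9) therefore read
$$H(S_{p+1}^{[p]}\mid W_{[p]})=p\tau_p,\qquad u_p=\alpha-a_p+p\tau_p,\qquad a_p+\rho_p=\gamma_I+\gamma_C-p\beta_I. \tag{18}$$
Since $u_0=0$, they give $\rho_0=\binom{R-1}{2}\lambda$. Subtracting consecutive instances gives
$$\beta_I+u_p-u_{p+1}=p(\tau_p-\tau_{p+1})\qquad(1\le p\le R-2). \tag{19}$$

By (10), (11) and subadditivity,
$$f([p])=\sum_{i<p}u_i+(R-p)u_p+p\gamma_C\qquad(p\le R-1).$$
Also $f(\{p+1\})-H(S_{[p]}^{p+1})\le(R-1-p)\beta_I+\gamma_C$. Hence (12) gives, for $1\le p\le R-2$,
$$p\tau_p\le H\big(S_{p+1}^{[p]}\mid S_{[p]}^{p+1}\big)\le(R-1-p)(\beta_I+u_p-u_{p+1}).$$
With (19), this becomes
$$(R-1-p)\,\tau_{p+1}\le(R-2-p)\,\tau_p .$$
So $\tau_{R-1}=0$, and $\tau_p/(R-1-p)$ is nonincreasing for $1\le p\le R-2$. The mean of this sequence with weights $R-1-p$ is $\rho_0/\binom{R-1}{2}=\lambda$. The weighted mean of each tail is therefore at most $\lambda$, which gives $\rho_p\le\lambda\binom{R-1-p}{2}$.

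By (18) and (2), for $0\le p\le R-1$,
$$a_p\ge\gamma_I+\gamma_C-p\beta_I-\lambda\binom{R-1-p}{2}=\alpha-p\mu-\lambda\binom p2=\Phi([p+1])-\Phi([p]).$$
On the other hand, Lemma 2 with $m=1$ gives $\sum_pa_p=H(W_{[R]})\le\Phi([R])$. So equality holds for every $p$. By symmetry, $H(W_P)=\Phi(P)$ for every subset $P$ of a cluster.

**Part 2: general sets.** Let $P$ lie in one cluster and let $D$ avoid that cluster. Apply (10) with an order that begins with $P$. It shows that the tuples $S_y^P$, $y\in D$, are independent. By (11), $H(S_D^P)=|D||P|\beta$.

The tuple $S_D^P$ is determined by $W_D$, and by (17) it is also determined by $W_P$. Hence
$$H(W_{D\cup P})\le H(W_D)+\Phi(P)-|D||P|\beta .$$
By (3), $\Phi(D\cup P)=\Phi(D)+\Phi(P)-|D||P|\beta$. Adding the parts of $A$ one cluster at a time gives $H(W_A)\le\Phi(A)$. ∎

## Appendix C. Proof of Theorem 2

Write $A=Q\cup\{x_1,\dots,x_{R-1}\}$, where $Q$ is the union of the $m=q-1$ complete clusters. Let $t=\lfloor q/2\rfloor$, so that $t\le m-t+1$. Concavity gives $\sum_{p<t}\eta_p\ge(t-1)\eta_t/2$. Lemma 3 therefore yields
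$$\frac{t-1}{2}\,\eta_t+t\delta\le\Lambda,\qquad\text{where }\Lambda=2\sigma+(L+t)\omega. \tag{20}$$

Fix $x=x_i$ and $D=Q\cup\{x_1,\dots,x_{i-1}\}$. The set $D$ splits into $R$ transversals, each of size at least $t$. By concavity, $\eta_p\le p\eta_t/t$ for $p\ge t$. Subadditivity then gives $\eta(D)\le k\eta_t/t$.

Since $|D|\le2N$, the definition of $\delta$ and (11) give
$$H(S_D^x)\ge\sum_{y\in D}H(S_y^x)-\delta\ge|D|\beta-2\omega-\delta .$$
Consequently
$$H(W_x\mid W_D)\le H(W_x\mid S_D^x)=H(W_x)-H(S_D^x)+\eta(D)\le\alpha-|D|\beta+2\omega+\delta+\frac{k\eta_t}{t}.$$
By (20), and since $q\ge36$,
$$\delta+\frac{k\eta_t}{t}\le\frac{2k\Lambda}{t(t-1)}\le\frac{8qR\Lambda}{(q-1)(q-3)}\le\frac{9R\Lambda}{q}.$$
We have $\alpha-|D|\beta=\Phi(D\cup\{x\})-\Phi(D)$ and $H(W_Q)=\Phi(Q)-\Delta/3$. Summing over $i$ gives
$$H(W_A)\le\Phi(A)-\frac\Delta3+(R-1)\Big(2\omega+\frac{9R\Lambda}{q}\Big). \tag{21}$$

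Put $\ell=L-m\ge43R$. Then $\Delta=\sigma+\ell R\omega$ and $L+t\le\ell+3q/2$. The assumption $q\ge54R^2$ gives $9R(R-1)/q\le1/6$. So the last term of (21) is at most
$$\frac\sigma3+\Big(\frac\ell6+(R-1)\Big(\frac{27R}{2}+2\Big)\Big)\omega .$$
For $R\ge3$ we have $27R/2+2\le43R/3\le\ell/3$. The coefficient of $\omega$ is therefore at most $\ell/6+(R-1)\ell/3\le\ell R/3$. Thus the last term of (21) is at most $\Delta/3$, and $H(W_A)\le\Phi(A)$. ∎
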